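# Leaky Noise without Leaky Models: Differential Privacy from a Sampler That Leaks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generating differential privacy noise inside a secure computation lets data owners train a model with no more noise than a trusted curator would add. Sampling is the expensive step, and dual execution, a cheap way to secure it against active adversaries, leaks one arbitrary bit per run. We ask whether differential privacy can survive when the adversary learns $\ell$ arbitrary bits about the noise. Without fresh randomness, one bit defeats every useful mechanism. We show that a public linear map repairs the damage: generate some spare Gaussian samples, and project the pool at random after the leak. One spare sample per iteration, plus $O((\ell+\log(1/\delta))\log\log(1/\delta))$ more, gives $(\epsilon,\delta)$-differential privacy with essentially the usual noise, in any dimension. For a single release, this is optimal among linear maps up to the $\log\log(1/\delta)$ factor. We also find the exact asymptotic trade-off: with $k$ spare samples, the leak divides the effective noise scale by $2^{\ell/k}$. Our main tool is a new Harnack inequality for random marginals of large sets in Gaussian space.

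## 1 Introduction

Organizations that train a model together need two kinds of protection. Secure multi-party computation (MPC) hides their records during training, and differential privacy limits what the resulting model reveals. Jayaraman, Wang, Evans and Gu [13] combine the two by sampling one copy of the noise inside the MPC. Sampling dominates the cost of their prototype, in which aggregation takes less than 2 seconds of a run lasting 20 to 26 seconds. Their privacy analysis assumes semi-honest parties, but their Appendix C also runs the prototype under *dual execution* [21, 10]. This protocol tolerates a malicious party, at the price of letting it learn one bit of its choice about the honest party's input.

What does that bit do to differential privacy? If the leaky circuit reads the training data, the bit can simply be someone's secret. The natural response is to use the leaky protocol only for the sampler, which is the expensive part and never needs the data. This also fails. If a count $q\in\{0,1\}$ is released as $q+\eta$, then the parity of $\lfloor\eta\rfloor$ reveals $q$, however large the noise is. Related failures arise from floating-point artifacts [20] and from the timing of samplers [14]. Running a randomness extractor before the sampler does not help, since the leak can depend on the sampler's output.

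The closest work on privacy concerns imperfect randomness. Dodis et al. [4] obtain differential privacy from Santha–Vazirani sources, and Dodis and Yao [6] prove impossibility results for less structured sources. The positive result does not cover an arbitrary leaked bit, which can rule out half of the coin sequences. One can instead change the cryptography, using fully secure protocols [24] or correlation extractors [12]. We keep the sampler as it is and apply only public linear maps to its output. Such maps need no multiplication gates on secret-shared values.

Our repair resembles the leftover hash lemma [11], but it does not make the noise nearly independent of the leak. Suppose the pool is $\xi\sim N(0,I_N)$, the noise is $A\xi$ for a random $d\times N$ matrix with orthonormal rows, and the leak is the sign of $\xi_1$. Then $\langle Ae_1,A\xi\rangle$ has correlation about $\sqrt{d/N}$ with $\xi_1$. Independence up to error $\delta$ would therefore require $N=\Omega(d/\delta^2)$. We show that differential privacy needs only $N=d+\widetilde O(\log(1/\delta))$.

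The proof requires a new geometric fact. Chakrabarti and Regev [2] showed that most one-dimensional marginals of a large set in Gaussian space $\mathbb R^n$ are close to Gaussian mixtures, and Vidick [23] gave a related second-moment argument. The approximation error in [2] is additive and at best polynomially small in $n$, whereas we need a nearly exponentially small $\delta$. Klartag and Regev [15] give a multiplicative comparison between a subset of the sphere and a random central section of it. For a set of measure $e^{-b}$ and failure probability $e^{-L}$, it requires $n\gtrsim bL$. We compare parallel sections with each other, and for $b\ge L$ we need only $n\gtrsim b\log L$.

### 1.1 Contributions

**Privacy from Leaky Noise.** We give a protocol for $T$ adaptive queries that tolerates any $\ell$-bit leak about its noise (Theorem 3.2). The number of spare samples does not depend on the model dimension. For small $\delta$, the noise scale is within a factor $1+\gamma$ of the one used without leakage in [13], for any fixed $\gamma>0$. We know of no earlier guarantee of this kind.

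**A Harnack Inequality for Marginals.** We prove that, above an exponentially small floor, a random marginal of a large set has a log-Lipschitz density, with the same leading constant as the Gaussian itself (Theorem 3.4).

**Lower Bounds and an Exact Trade-off.** Every linear scheme with noise of the usual order needs $\Omega(\ell+\log(1/\delta))$ spare samples (Corollary 4.2). We determine the limiting privacy curve of our protocol at every leakage rate, and show that no linear scheme improves on it (Theorem 4.3).

## 2 Background on Differential Privacy and Leakage

**Notation:** Logarithms are natural and $\|\cdot\|$ is the Euclidean or operator norm. We write $\varphi_v$ for the density of $N(0,vI)$ in the dimension of its argument, $\varphi=\varphi_1$, and $\overline\Phi$ for the standard normal upper tail. The characteristic function of a density $f$ is $\widehat f$. The letter $C$ denotes absolute constants, and $C_\gamma$ depends only on $\gamma$.

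### 2.1 Differential Privacy

For probability laws $P,Q$, let $\mathsf D_\epsilon(P,Q)=\sup_S\,(P(S)-e^\epsilon Q(S))$. This quantity does not increase under post-processing. A mechanism is $(\epsilon,\delta)$-differentially private if its output laws on any two adjacent data sets satisfy $\mathsf D_\epsilon\le\delta$. A query $q$ has sensitivity $\Delta$ if $\|q(D)-q(D')\|\le\Delta$ for adjacent $D,D'$.

Without leakage, $T$ such queries answered with $N(0,\sigma^2I)$ noise have the privacy curve [7]

$$\delta_G(\epsilon,\mu)=\mathsf D_\epsilon\big(N(\mu,1),N(0,1)\big),\qquad \mu=\Delta\sqrt T/\sigma. \tag{1}$$

### 2.2 Bounded Leakage

**Definition 2.1.** An *$\ell$-bit leak* of $\xi$ is a random variable $B=\beta(\xi,\rho)$ with at most $2^\ell$ values, where $\beta$ is measurable and $\rho$ denotes the adversary's independent coins. The adversary's *view* consists of $\rho$, $B$ and everything made public. A protocol is *$(\epsilon,\delta)$-private under $\ell$-bit leaks* if, for every such leak, the view is $(\epsilon,\delta)$-differentially private.

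This models $\ell$ dual executions of a sampler, or any side channel on the sampler with $2^\ell$ outcomes. An abort triggered by the leak only truncates the view. When proving privacy we condition on $\rho$, so that the leak is deterministic.

## 3 Private Learning with Leaky Noise

### 3.1 Fresh Randomness Is Necessary

We begin with a simple observation in the spirit of [5, 6].

**Proposition 3.1.** *Let $M(D,r)\in\mathbb R^d$ be a mechanism whose only randomness is $r$. If it is $(\epsilon,\delta)$-private under one-bit leaks of $r$, then $\mathbb P[M(D,r)\ne M(D',r)]\le4\delta$ for adjacent $D,D'$.*

*Proof.* Partition $\mathbb R^d$ into cubes and color them red or blue at random. Leak whether $M(D,r)$ is red and $M(D',r)$ is blue. The event that the leak is true and the output is red has probability zero under $D'$, and hence at most $\delta$ under $D$. Averaged over colorings, its probability under $D$ is a quarter of the probability that the two outputs lie in different cubes. Let the side length tend to zero. $\square$

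Thus, on data sets with far fewer than $1/\delta$ records, the output is almost independent of the data. Some coins must be tossed after the leak. We show next that they can be public.

### 3.2 Gaussian Perturbation with Projected Noise

**Protocol.** Given $d,T,k$ and $\sigma$, let $N=T(d+1)+k$.

1. The sampler generates a secret pool $\xi\sim N(0,I_N)$. The adversary receives an $\ell$-bit leak of $\xi$.
2. For $t=1,\dots,T$:
   - A query $q_t$ with values in $\mathbb R^d$ and sensitivity $\Delta$ is chosen as a function of the view so far.
   - Public coins choose $A_t\in\mathbb R^{d\times N}$ uniformly among matrices whose rows are orthonormal and orthogonal to all earlier rows.
   - The parties release $O_t=q_t(D)+\sigma A_t\xi$.

The vectors $\sigma A_t\xi$ are exactly independent $N(0,\sigma^2I_d)$ variables, so the projection has no effect on utility.

**Theorem 3.2.** *For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. Let $\log(1/\delta)\ge C_\gamma$ and $0<\epsilon\le\sqrt{\log(1/\delta)}$. For all $d,T,\ell$, the protocol is $(\epsilon,\delta)$-private under $\ell$-bit leaks if*

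$$k\ge C_\gamma\Big(\ell+\log\frac1\delta\Big)\log\log\frac1\delta\qquad\text{and}\qquad\sigma\ge(1+\gamma)\frac{\Delta\sqrt{2T\log(1/\delta)}}{\epsilon}.$$

The proof has two ingredients. The first removes $d$ and $T$ from the problem. Let $X\sim N(0,I_n)$, let $B=\beta(X)$ take at most $2^\ell$ values, and let $U$ be an independent uniform unit vector. Write $\mathcal P_s$ for the law of $(B,U,\langle U,X\rangle+s)$, and define

$$\delta_{n,\ell}(\epsilon,\mu)=\sup_\beta\mathsf D_\epsilon(\mathcal P_0,\mathcal P_\mu).$$

**Lemma 3.3.** *The protocol is $(\epsilon,\delta_{k+1,\ell}(\epsilon,\mu))$-private under $\ell$-bit leaks, where $\mu=\Delta\sqrt T/\sigma$.*

The second ingredient shows that a random direction does not see fine structure such as a parity.

**Theorem 3.4.** *For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. Let $C_\gamma\le L\le b$ and $n\ge C_\gamma b\log L$. Let $X$ have a density $\nu\le e^b\varphi$ on $\mathbb R^n$. For all but an $e^{-L}$ fraction of unit vectors $u$, the variable $\langle u,X\rangle$ has a density $p^u$ such that*

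$$\log\big(p^u+e^{-L}\big)\ \text{ is }\ (1+\gamma)\sqrt{2L}\text{-Lipschitz on }\mathbb R.$$

The leading constant is attained by $\nu=\varphi$. Appendices A.1 and A.2 prove these two statements.

*Proof of Theorem 3.2.* By Lemma 3.3, it suffices to bound $\mathsf D_\epsilon(\mathcal P_0,\mathcal P_\mu)$ for $n=k+1$. Put $L=(1+\gamma/3)\log(1/\delta)$ and $b=\ell+L$. The values of $B$ with probability below $e^{-b}$ have total probability at most $e^{-L}$. Given any other value, $X$ has density at most $e^b\varphi$, and we apply Theorem 3.4 with $\gamma/3$. Since $\mu(1+\gamma/3)\sqrt{2L}\le\epsilon$, all but an $e^{-L}$ fraction of directions satisfy

$$p^u(t)\le e^\epsilon p^u(t-\mu)+e^{\epsilon-L}\qquad\text{for all }t.$$

Unconditionally $\langle U,X\rangle$ is standard normal, so it leaves $[-\sqrt{2L},\sqrt{2L}]$ with probability at most $2e^{-L}$. Integrating over this interval gives

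$$\mathsf D_\epsilon(\mathcal P_0,\mathcal P_\mu)\le\big(4+2\sqrt{2L}\,e^\epsilon\big)e^{-L}\le\delta$$

when $C_\gamma$ is large enough. $\square$

We now return to distributed learning. In the gradient perturbation method of [13], $m$ parties average the gradients of their local empirical risks. If the loss is $G$-Lipschitz and the smallest data set has size $n_{(1)}$, this average has sensitivity $2G/(mn_{(1)})$.

**Corollary 3.5.** *With $\epsilon,\delta,k$ as in Theorem 3.2, $T$ iterations of gradient perturbation with projected noise are $(\epsilon,\delta)$-private under $\ell$-bit leaks, with all iterates revealed, if*

$$\sigma^2=(1+\gamma)^2\,\frac{8G^2T\log(1/\delta)}{m^2n_{(1)}^2\epsilon^2}.$$

This is the variance in Theorem 3.4 of [13], multiplied by $(1+\gamma)^2$. The case $T=1$ of Theorem 3.2 similarly covers output perturbation with Gaussian noise.

## 4 The Price of Leakage

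A *linear scheme with $k$ spare samples and scale $\sigma$* draws $\xi\sim N(0,I_{d+k})$ and, after the leak, releases $(A,\,q(D)+A\xi)$. Here $A$ is an independent random $d\times(d+k)$ matrix with any distribution, subject to having rank $d$ and $\|A\|\le\sigma$. Throughout this section, $\ell\ge1$ and the sensitivity $\Delta$ is attained by some adjacent pair.

**Theorem 4.1.** *Suppose a linear scheme is $(\epsilon,\delta)$-private under $\ell$-bit leaks, and put $n=k+1$. For every integer $j\ge0$ and every $x>0$,*

$$\delta_G\Big(\epsilon,\frac{K\Delta}{\sigma}\Big)\le2^j\delta+2(1+e^\epsilon)e^{-x},\qquad\text{where}\quad\log K=\frac{(\ell+j-1)\log2-2\sqrt{nx}-5x}{n}.$$

The attack, given in Appendix A.3, is a Wyner–Ziv code [25]. The leak is prepared without knowing $A$, yet all of its bits end up describing the $k+1$ directions that the release leaves uncertain.

**Corollary 4.2.** *Fix $\epsilon>0$. For all sufficiently small $\delta$, every linear scheme that is $(\epsilon,\delta)$-private under $\ell$-bit leaks satisfies*

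$$\sigma\ge\frac{\Delta\sqrt{\log(1/\delta)}}{33\,\epsilon}\,\big(2^\ell\delta^{-1/4}\big)^{1/(k+1)}.$$

*In particular, noise of the usual order requires $k+1=\Omega(\ell+\log(1/\delta))$.*

*Proof.* Take $L=\log(1/\delta)$, $j=\lfloor L/(2\log2)\rfloor$ and $x=L/40$. Using $2\sqrt{nx}\le n+x$, we get $K\ge e^{-1}(2^\ell e^{L/4})^{1/n}$ for $L\ge14$. For $s=K\Delta/\sigma$ and a standard normal $g$,

$$(1-e^{-\epsilon})\,\overline\Phi(2\epsilon/s)\le\mathbb E\big(1-e^{\epsilon-sg-s^2/2}\big)_+=\delta_G(\epsilon,s)\le(3+2e^\epsilon)e^{-L/40}.$$

Since $\overline\Phi(\sqrt L/6)=e^{-L/72-o(L)}$, this forces $s\le12\epsilon/\sqrt L$ for large $L$. Finally, $12e<33$. $\square$

When the pool grows and the privacy parameters stay fixed, the attack is exactly optimal.

**Theorem 4.3.** *Fix $\epsilon\ge0$, $R\ge0$ and $\mu=\Delta\sqrt T/\sigma>0$. Let $k\to\infty$ with $\ell/k\to R$ and $T/k\to0$, and let $d$ vary arbitrarily. The least $\delta$ for which the protocol is $(\epsilon,\delta)$-private under $\ell$-bit leaks, for all choices of queries, converges to*

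$$\delta_G(\epsilon,\,2^R\mu).$$

*No linear scheme with $k+o(k)$ spare samples and $\Delta/\sigma=\mu$ achieves a smaller limit.*

Appendix A.4 gives the proof. Comparing with (1), each leaked bit per spare sample halves the effective noise scale. A leak of $o(k)$ bits costs nothing in the limit.

## 5 Conclusions

A noise sampler does not have to be perfectly secret. If its leakage is bounded, a public random projection restores differential privacy, and the number of spare samples is governed by the leak rather than the model dimension.

For a single release and small $\delta$, our upper and lower bounds on the number of spare samples differ by a factor $\log\log(1/\delta)$, which we have not been able to remove. The lower bounds concern linear schemes only. Our model uses exact real arithmetic and assumes that the projection and aggregation steps do not leak. The constants are not optimized, and we make no claim about running time.

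## A Proofs of the Main Theorems

For a subspace $V$, we write $x_V$ for the orthogonal projection of $x$ onto $V$.

### A.1 Proof of Lemma 3.3

Fix adjacent data sets $D_0,D_1$. Put $\mu_0=\Delta/\sigma$ and $h=(\mu_0e_1,\dots,\mu_0e_1)\in(\mathbb R^{d+1})^T$, so that $\|h\|=\mu$. Let $H$ be a uniform $T(d+1)\times N$ matrix with orthonormal rows, independent of $\xi$. Divide it into blocks $H_1,\dots,H_T$ of $d+1$ rows.

We first simulate the view on $D_c$ from $(B,H,H\xi+ch)$, without knowing $c\in\{0,1\}$. At iteration $t$, compute $q_t$ from the simulated view. Append a coordinate to $(q_t(D_1)-q_t(D_0))/\sigma$ so that the resulting vector has norm $\mu_0$. Choose, measurably, an orthogonal matrix $Q_t$ sending $\mu_0e_1$ to this vector. With $\Pi$ deleting the last coordinate, output

$$A_t=\Pi Q_tH_t,\qquad O_t=q_t(D_0)+\sigma\Pi Q_t(H_t\xi+c\mu_0e_1)=q_t(D_c)+\sigma A_t\xi.$$

Given $\xi$, $c$ and the earlier blocks, $Q_t$ is fixed. Hence $Q_tH_t$ is a uniform orthonormal frame in the orthogonal complement of the earlier blocks, whose row spaces the rotations do not change. The stack of the $Q_tH_t$ is therefore uniform and independent of $\xi$, and so is the stack of the $A_t$. The simulation is exact.

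Now put $U=H^\top h/\mu$ and $V=\ker H\oplus\operatorname{span}(U)$. Then $\dim V=k+1$ and

$$H\xi+ch=H\xi_{V^\perp}+\big(\langle U,\xi_V\rangle+c\mu\big)\,h/\mu.$$

Condition on $(V,\xi_{V^\perp})$, whose law does not depend on $c$. Then $\xi_V$ is standard Gaussian on $V$ and $B$ is a function of it. By rotation invariance, $U$ is an independent uniform unit vector in $V$. The matrix $H$ can be sampled from its conditional law given $(V,U)$. So the view is a post-processing of $\mathcal P_{c\mu}$ for some leak in dimension $k+1$. Averaging over the conditioning proves the lemma. $\square$

### A.2 Proof of Theorem 3.4

Assume throughout that $1\le L\le b$ and $n\ge30b$. Let $X\sim\nu$, $Z\sim N(0,I_n)$ and the uniform unit vector $U$ be independent. Write

$$p=p^U,\qquad p_v=p*\varphi_v,\qquad P_v=p_v+e^{-L}.$$

Every density satisfies the Li–Yau bound $(\log p_v)''\ge-1/v$ [19]. We improve it for random marginals, deduce a gradient estimate of Hamilton's type [9] at a constant scale $v$, and carry that estimate down to $v=0$.

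For $w\in(0,1]$, define

$$Y=X+\sqrt wZ,\qquad W=\frac{Z-\sqrt wX}{\sqrt{1+w}},\qquad S=\langle U,Y\rangle,\qquad\zeta=\langle U,Z\rangle.$$

Given $U$, the density of $S$ is $p_w$. Let $\nu_w$ be the density of $Y$. The density of $Z$ given $Y=y$ is $f_y(z)=\varphi(z)\nu(y-\sqrt wz)/\nu_w(y)$. The map $(X,Z)\mapsto(Y/\sqrt{1+w},W)$ is orthogonal, so $\nu\le e^b\varphi$ gives the pointwise bound

$$f_Y(Z)\le e^b(1+w)^{n/2}\,\frac{\varphi_{1+w}(Y)}{\nu_w(Y)}\,\varphi(W). \tag{2}$$

**Lemma A.1.** *Let $\vartheta=2\sqrt{7b/(n-1)}$ and $\eta=54b/n$. For each $v\in(0,1]$, except with probability $Cv^{-3/2}e^{-2L}$ over $U$,*

$$(\log P_v)''\ge-(1+\vartheta+\eta/v)\quad\text{on }\mathbb R.$$

*Proof.* Take $w=v/2$ and $\Sigma=\operatorname{Cov}(Z\mid Y)$. Let $\mathcal E_1$ be the event that

$$\nu_w(Y)<e^{-6L}\varphi_{1+w}(Y)\qquad\text{or}\qquad U^\top\Sigma U<e^{-12L/n}(\det\Sigma)^{1/n}.$$

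The first condition has probability at most $e^{-6L}$. So does the second, by Markov's inequality and the formula for the volume of an ellipsoid, $\mathbb E_U(U^\top\Sigma U)^{-n/2}=(\det\Sigma)^{-1/2}$.

Gaussians maximize entropy for a given covariance, so $\log\det(2\pi e\Sigma)\ge-2\mathbb E[\log f_Y(Z)\mid Y]$. Outside $\mathcal E_1$, (2) therefore gives

$$\log\det\Sigma\ge\mathbb E[\|W\|^2\mid Y]-n-nw-2b-12L.$$

Using $z\ge1+\log z$ and $L\le b$, we obtain

$$U^\top\Sigma U\ge\tfrac1n\mathbb E[\|W\|^2\mid Y]\,(1-\mathbf 1_{\mathcal E_1})-w-26b/n. \tag{3}$$

On $\mathcal E_1$ this inequality is trivial, so it always holds.

Let $\perp$ denote projection orthogonal to $U$, and let $\mathcal E_2$ be the event $\|X_\perp\|^2<(n-1)(1-\vartheta)$. The bound $\mathbb P[\chi^2_r\le r-2\sqrt{rx}]\le e^{-x}$ [16] gives $\mathbb P[\mathcal E_2]\le e^{b-7b}\le e^{-6L}$. Given $U$, the vector $Z_\perp$ is centered and independent of $(X,S)$. Hence

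$$\tfrac1n\mathbb E[\|W\|^2\mid U,S]\ge\frac{n-1+w\,\mathbb E[\|X_\perp\|^2\mid U,S]}{n(1+w)}\ge1-\frac1n-w\vartheta-\mathbb P[\mathcal E_2\mid U,S].$$

Combining this with (3) and the law of total variance,

$$\operatorname{Var}(\zeta\mid U,S)\ge\mathbb E[U^\top\Sigma U\mid U,S]\ge1-\kappa w-r(U,S),$$

where $\kappa=1+\vartheta+\eta/v$ and $r(U,S)=\mathbb E[\frac1n\|W\|^2\mathbf 1_{\mathcal E_1}+\mathbf 1_{\mathcal E_2}\mid U,S]$. We have $\|W\|^2\le\|X\|^2+\|Z\|^2$ and $\mathbb Ee^{\|X\|^2/4}\le e^b2^{n/2}$, so $\mathbb E\|W\|^4\le Cn^2$. Cauchy–Schwarz then gives $\mathbb Er\le Ce^{-3L}$.

Differentiating the Gaussian kernel shows that, for every real $\lambda$,

$$p_w''-2\lambda p_w'+\lambda^2p_w=\frac{p_w}{w}\Big(\mathbb E[(\zeta+\lambda\sqrt w)^2\mid U,S=\cdot\,]-1\Big)\ge-\kappa p_w-\frac{r\,p_w}{w}.$$

Convolving with $\varphi_w\le w^{-1/2}$ gives, at every point and for every $\lambda$,

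$$p_v''-2\lambda p_v'+(\lambda^2+\kappa)p_v\ge-w^{-3/2}\,\mathbb E[r\mid U].$$

By Markov's inequality, the right side is at least $-e^{-L}$ except with the stated probability. Since $\kappa\ge1$, we then have $P_v''-2\lambda P_v'+(\lambda^2+\kappa)P_v\ge0$. At each point, take $\lambda=P_v'/P_v$. $\square$

The next lemma transfers a Lipschitz bound from one scale to the next.

**Lemma A.2.** *Suppose $(\log P_v)''\ge-\kappa$, where $0<\kappa v\le1/2$. Let $\Lambda$ and $\Lambda'$ be the Lipschitz constants of $\log P_v$ and $\log P_{2v}$. Then*

$$(1-2\kappa v)\Lambda\le\Lambda'+\sqrt{2\kappa}.$$

*Proof.* The derivative of $\log P_v$ vanishes at infinity, so its absolute value attains $\Lambda$. After translating and reflecting, assume $(\log P_v)'(0)=\Lambda$. Then

$$\Lambda t-\kappa t^2/2\le\log\big(P_v(t)/P_v(0)\big)\le\Lambda|t|.$$

Let $g\sim N(0,v)$. Since $P_{2v}(t)=\mathbb EP_v(t+g)$, the upper bound gives $P_{2v}(0)\le2e^{\Lambda^2v/2}P_v(0)$. The lower bound, a Gaussian change of measure and Jensen's inequality give

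$$\frac{P_{2v}(\tau)}{P_v(0)}\ge e^{\Lambda\tau+\Lambda^2v/2}\,\mathbb Ee^{-\kappa(\tau+\Lambda v+g)^2/2}\ge\exp\Big(\Lambda\tau+\frac{\Lambda^2v}2-\frac\kappa2(\tau+\Lambda v)^2-\frac{\kappa v}2\Big).$$

Because $\kappa v/2+\log2\le1$, for every $\tau>0$ we get

$$\Lambda'\ge(1-\kappa v)\Lambda-\frac{\kappa\tau}2-\frac{\kappa\Lambda^2v^2/2+1}{\tau}.$$

Take $\tau=\Lambda v+\sqrt{2/\kappa}$. $\square$

Each use of Lemma A.2 loses a little, so we handle the smallest scales by Fourier analysis.

**Lemma A.3.** *For $n\ge16$, every bounded probability density $f$ on $\mathbb R^n$ and every $\Omega\ge1$,*

$$\mathbb E_U\Big(\int_{|\omega|\ge\Omega}\omega^2|\widehat f(\omega U)|\,d\omega-\frac2\Omega\Big)_+\le2\Big(\frac{215}\Omega\Big)^{n/2}\|f\|_\infty.$$

*Proof.* For $q\ge2$ with conjugate exponent $q'$, the sharp Hausdorff–Young inequality [1] states

$$\int|\widehat f|^q\le(2\pi)^n\big((q')^{q-1}/q\big)^{n/2}\|f\|_{q'}^q.$$

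Here $(q')^{q-1}\le e$ and $\|f\|_{q'}^q\le\|f\|_\infty$. Take $q=n/8$. The unit sphere has area at least $(2/\sqrt n)^n$, so polar coordinates give

$$\int_0^\infty\omega^{n-1}\,\mathbb E_U|\widehat f(\omega U)|^q\,d\omega\le(8\pi^2e)^{n/2}\|f\|_\infty\le215^{n/2}\|f\|_\infty.$$

For $z\ge0$ and $\omega\ge\Omega$, splitting according to whether $z\le\omega^{-4}$ gives

$$\omega^2z\le\omega^{-2}+\omega^{4q-2}z^q\le\omega^{-2}+\Omega^{-n/2}\omega^{n-1}z^q.$$

Apply this with $z=|\widehat f(\omega U)|$ and integrate over both signs of $\omega$. $\square$

**Lemma A.4.** *Let $w=1/L$. Except with probability $e^{-2L}$ over $U$, the density $p$ is twice continuously differentiable and, for all $t$,*

$$|p''(t)|\le CL\sup_{|s-t|\le\sqrt w}P_w(s).$$

*Proof.* By (2), $\mathbb E\|f_Y\|_\infty\le e^b\pi^{-n/2}\le1$. Put $M=\int(1+\omega^2)|\widehat{f_Y}(\omega U)|\,d\omega$. Lemma A.3 with $\Omega=215e^2$ gives an absolute constant $M_0$ such that $\mathbb E(M-M_0)_+\le4e^{-n}$.

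Given $U$ and $S=s$, the density of $\zeta$ is

$$z\mapsto\varphi(z)\,p(s-\sqrt wz)/p_w(s).$$

Its characteristic function is the conditional expectation of $\widehat{f_Y}(\omega U)$. By Fourier inversion, for almost every $(U,s)$ this density is $C^2$, and its derivatives of order at most two are bounded by $\mathbb E[M\mid U,S=s]$. Thus $p$ is $C^2$. Dividing by $\varphi(z)$ on $|z|\le1$ gives

$$w|p''(t)|\le C\,p_w(s)\,\mathbb E[M\mid U,S=s]\qquad\text{whenever }|s-t|\le\sqrt w.$$

Averaging over these $s$,

$$w|p''(t)|\le C\Big(M_0\sup_{|s-t|\le\sqrt w}p_w(s)+w^{-1/2}\,\mathbb E[(M-M_0)_+\mid U]\Big).$$

The last term in parentheses exceeds $e^{-L}$ with probability at most $4\sqrt L\,e^{L-n}\le e^{-2L}$. $\square$

*Proof of Theorem 3.4.* Let $\alpha$ be a sufficiently small constant multiple of $\gamma$. Put $J=\lceil\log_2(L/\alpha)\rceil$ and $v_j=\alpha2^{-j}$, so that $\alpha^2/(2L)\le v_J\le\alpha^2/L$. For large $C_\gamma$, the hypotheses ensure

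$$\vartheta\le\alpha,\qquad\eta\le\alpha^4,\qquad\eta J\le\alpha,\qquad J\le\alpha\sqrt L,\qquad\log(2/\alpha)\le\alpha L.$$

They also ensure that Lemma A.1 holds at $v_0,\dots,v_J$ and that Lemma A.4 holds, except with total probability $C(L/\alpha^2)^{3/2}e^{-2L}\le e^{-L}$. Fix a direction for which all these conclusions hold. Let $\kappa_j=1+\vartheta+\eta/v_j$, and let $\Lambda_j$ be the Lipschitz constant of $\log P_{v_j}$.

*The largest scale.* The function $F=\log P_{v_0}$ takes values in $[-L,\log(2/\alpha)]$. It satisfies $F(t+s)\ge F(t)+sF'(t)-\kappa_0s^2/2$, with $\kappa_0\le1+2\alpha$. Maximizing over $s$ gives $F'(t)^2\le2\kappa_0(1+\alpha)L$. Hence $\Lambda_0\le(1+2\alpha)\sqrt{2L}$.

*Intermediate scales.* We have

$$\sum_{j=1}^J\kappa_jv_j\le3\alpha,\qquad\sum_{j=1}^J\sqrt{2\kappa_j}\le2J+C\sqrt{\eta/v_J}\le C\alpha\sqrt L.$$

Iterating Lemma A.2 therefore gives

$$\Lambda_J\le\frac{\Lambda_0+C\alpha\sqrt L}{1-6\alpha}\le(1+C\alpha)\sqrt{2L}\le2\sqrt L.$$

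*The remaining scales.* Write $v=v_J$ and $w=1/L$, and let $g$ be standard normal. For $|s-t|\le\sqrt w$,

$$P_w(s)=\mathbb EP_v(s+\sqrt{w-v}\,g)\le P_v(t)\,\mathbb Ee^{2+2|g|}.$$

Lemma A.4 now yields $|p''|\le CLP_v$ everywhere. Consequently $|p''(t+z)|\le CLP_v(t)e^{2|g|}$ whenever $|z|\le\sqrt v|g|$. Apply Taylor's theorem to $p_v(t)=\mathbb Ep(t+\sqrt vg)$ and to its derivative to obtain

$$|p_v-p|\le CLv\,P_v\le C\alpha^2P_v,\qquad|p_v'-p'|\le CL\sqrt v\,P_v\le C\alpha\sqrt L\,P_v.$$

It follows that

$$\frac{|p'|}{p+e^{-L}}\le\frac{\Lambda_J+C\alpha\sqrt L}{1-C\alpha^2}\le(1+\gamma)\sqrt{2L}.\qquad\square$$

### A.3 Proof of Theorem 4.1

We use the Poisson coding construction of [18, 17]. Choose adjacent $D_0,D_1$ attaining the sensitivity, and let $A^+$ be the pseudoinverse of $A$. Put

$$a=A^+(q(D_1)-q(D_0)),\qquad U=a/\|a\|,\qquad V=\ker A\oplus\operatorname{span}(U).$$

Then $\|a\|\ge\Delta/\sigma$ and $\dim V=n$. From the output $O$ on $D_c$, the adversary computes $A^+(O-q(D_0))$. This reveals $\xi_{V^\perp}$ and $\langle U,\xi\rangle+c\|a\|$. If $K\le1$, the second quantity already proves the claim. Otherwise define $v>0$ by $K^2=1+1/v$.

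*The leak.* The adversary's coins are a unit-intensity Poisson process $(y_i,\tau_i)$ on $\mathbb R^{d+k}\times(0,\infty)$, whose points carry independent uniform labels of $\ell+j-1$ bits. Let $I$ minimize $\tau_i/\varphi_v(y_i-\xi)$, let $E$ be the minimum, and put $Y=y_I$. Given $\xi$, the points $(y_i,\tau_i/\varphi_v(y_i-\xi))$ form a Poisson process of intensity $\varphi_v(y-\xi)\,dy\,d\tau$. Hence $Y\sim N(\xi,vI)$, and $E$ is an independent standard exponential variable.

If the last $j$ bits of the label of $I$ are zero, leak its first $\ell-1$ bits. Otherwise leak $\bot$. There are at most $2^\ell$ possible values. The event $B\ne\bot$ has probability $2^{-j}$ and is independent of $\xi$, $A$, the points and the other labels. We condition on it.

*Recovering $Y$.* The adversary knows the probability density

$$f(y)=\varphi_v(y_{V^\perp}-\xi_{V^\perp})\,\varphi_{1+v}(y_V).$$

It lists the points with $\tau_i\le\Theta f(y_i)$, where

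$$\Theta=2^{\ell+j-1}e^{-x}=K^ne^{2\sqrt{nx}+4x},$$

and selects one with the leaked label. The list has expected size $\Theta$. So it contains a wrong point with that label with probability at most $e^{-x}$.

The point $I$ is listed unless $E\,\varphi_v(Y-\xi)/f(Y)>\Theta$. The density ratio equals $K^ne^Q$, where

$$Q=\frac{\|Y_V\|^2}{2(1+v)}-\frac{\|Y_V-\xi_V\|^2}{2v}.$$

This is a sum of $n$ independent terms $(g^2-g'^2)/2$, with $g,g'$ jointly Gaussian and standard. For $0\le\lambda\le1/2$ we therefore have $\mathbb Ee^{\lambda Q}\le(1-\lambda^2)^{-n/2}\le e^{n\lambda^2}$, and also $\mathbb EE^\lambda\le1$. Markov's inequality with $\lambda=\min\{1/2,\sqrt{x/n}\}$ shows that $I$ is unlisted with probability at most $e^{-x}$. Under either data set, the adversary thus recovers $Y$ except with probability $2e^{-x}$.

*The test.* Given $A$, the statistic

$$K\Big(\langle U,\xi\rangle+c\|a\|-\frac{\langle U,Y\rangle}{1+v}\Big)$$

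has law $N(cK\|a\|,1)$. Consider the event that $B\ne\bot$ and this statistic, computed from the decoded point, exceeds $z$. Privacy requires

$$2^{-j}\big(\overline\Phi(z-K\Delta/\sigma)-2e^{-x}\big)\le e^\epsilon2^{-j}\big(\overline\Phi(z)+2e^{-x}\big)+\delta.$$

Optimizing over $z$ proves the theorem. $\square$

### A.4 Proof of Theorem 4.3

*Lower bound.* Take $j=0$ and $x=\sqrt k$ in Theorem 4.1. With $k+o(k)$ spare samples, $K\to2^R$, which proves the claim about linear schemes. Repeating one query $T$ times makes our protocol such a scheme, with dimension $Td$, sensitivity $\Delta\sqrt T$ and $k+T$ spare samples.

*Upper bound.* By Lemma 3.3, it suffices to consider any sequence of leaks $B=\beta(X)$ with $X\sim N(0,I_n)$ and $\ell/n\to R$. Fix $0<r<2^{-R}$. We give the adversary a little extra information, as in stochastic localization [8]. We then use the second-moment argument of Diaconis and Freedman [3] to show that its uncertainty still contains an $N(0,r^2)$ component.

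*Step 1: small correlations.* Let $Y_s=\sqrt sX+Z$, with $Z$ an independent standard Gaussian vector, and put $\Sigma_s=\operatorname{Cov}(X\mid B,Y_s)$. The derivative formula for the minimum mean square error in a Gaussian channel [22], applied conditionally on $B$, states

$$\frac d{ds}\mathbb E\operatorname{tr}\Sigma_s=-\mathbb E\operatorname{tr}\Sigma_s^2.$$

Since $\mathbb E\operatorname{tr}\Sigma_0\le n$, some $s\le n^{-1/2}$ has $\mathbb E\operatorname{tr}\Sigma_s^2\le n^{3/2}$. Reveal $\mathcal F=(B,Y_s)$. Put $\bar X=X-\mathbb E[X\mid\mathcal F]$, and let $\bar X'$ be a conditionally independent copy. Then

$$\mathbb E\|\bar X\|^2\le n,\qquad\mathbb E\langle\bar X,\bar X'\rangle^2\le n^{3/2}. \tag{4}$$

*Step 2: remaining uncertainty.* The density of $X$ given $\mathcal F$ is $\nu(x)=\mathbf 1[\beta(x)=B]\,h(x)/a$. Here $h$ is the Gaussian density of $X$ given $Y_s$, which has covariance $I/(1+s)$, and $a$ is the probability of the observed value of $B$ given $Y_s$. We have $\mathbb E[1/a]\le2^\ell$ and $h\le1$, so $\mathbb E\|\nu\|_\infty\le2^\ell$.

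Markov's inequality for $1/a$ and the law of large numbers for $\log h(X)$ give

$$\nu(X)\le2^\ell(2\pi e)^{-n/2}e^{o(n)}$$

with probability $1-o(1)$. A ball of radius $r\sqrt n$ has volume at most $(2\pi er^2)^{n/2}$. Therefore

$$\mathbb P[\|\bar X\|\le r\sqrt n]\le o(1)+2^\ell r^ne^{o(n)}\to0. \tag{5}$$

*Step 3: a Gaussian component.* Let $p$ be the density of $\langle U,\bar X\rangle$ given $(U,\mathcal F)$, and define

$$\psi=\mathbb E\big[\varphi_{\max\{r^2,\,\|\bar X\|^2/n\}}\mid\mathcal F\big].$$

The density $\psi$ is the convolution of $\varphi_{r^2}$ with a probability measure.

We have $\mathbb Ee^{it\sqrt nU_1}\to e^{-t^2/2}$ locally uniformly in $t$, and $\|\bar X\|^2/n$ is tight by (4). For fixed $\omega$, expanding the square gives

$$\begin{aligned}\mathbb E\Big|\widehat p(\omega)-\mathbb E\big[e^{-\omega^2\|\bar X\|^2/(2n)}\mid\mathcal F\big]\Big|^2&=\mathbb E\Big[e^{-\omega^2\|\bar X-\bar X'\|^2/(2n)}-e^{-\omega^2(\|\bar X\|^2+\|\bar X'\|^2)/(2n)}\Big]+o(1)\\&\le\frac{\omega^2}n\,\mathbb E|\langle\bar X,\bar X'\rangle|+o(1)\to0.\end{aligned}$$

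Together with (5), this shows that $\mathbb E|\widehat p(\omega)-\widehat\psi(\omega)|\to0$.

For fixed $\Omega>215\cdot4^R$, Lemma A.3 gives

$$\mathbb E\int_{|\omega|\ge\Omega}|\widehat p(\omega)|\,d\omega\le\frac2\Omega+2^{\ell+1}\Big(\frac{215}\Omega\Big)^{n/2}=\frac2\Omega+o(1).$$

Also $0\le\widehat\psi(\omega)\le e^{-r^2\omega^2/2}$. Let $n\to\infty$ and then $\Omega\to\infty$. Fourier inversion yields $\mathbb E\|p-\psi\|_\infty\to0$. Since $\mathbb E\int t^2p(t)\,dt\le1$, for every $M>0$,

$$\mathbb E\int(p-\psi)_+\le2M\,\mathbb E\|p-\psi\|_\infty+M^{-2}.$$

So the expected total variation distance between $p$ and $\psi$ tends to zero.

Adding noise with density $\psi$ is a post-processing of adding $N(0,r^2)$ noise. Hence

$$\mathsf D_\epsilon(\mathcal P_0,\mathcal P_\mu)\le\delta_G(\epsilon,\mu/r)+o(1).$$

Letting $r$ increase to $2^{-R}$ completes the proof. $\square$
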